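# Cycle Rank and the Size of Linear Formulations for the Synchronization Bus Timetabling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Synchronization Bus Timetabling problem (SBT) chooses departure times, within headway bounds, so that many pairs of trips meet at transfer nodes. Known valid inequalities nearly close its integrality gap in experiments. We determine how large a linear formulation must be to close it completely.

Fix a connected network whose line–node graph has c independent cycles, and let the planning period be at most n minimum headways. If the admissible waits are at most a constant number of minimum headways, the convex hull of SBT has an extended formulation of size exp(O(n^{c/(c+1)} log n)). For every network with c ≥ 1, and any fixed flexible headways and waiting windows, suitable travel times force size exp(Ω(n^{c/(c+1)})). With bounded waits, the worst-case size is therefore polynomial exactly for trees.

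In contrast, for every fixed network and ε > 0, a relaxation of size polynomial in n has relative gap at most ε for all nonnegative weights. The same holds for planar networks of bounded degree with any number of lines. Finally, on one fixed network, the unweighted problem with data written in binary is NEXP-complete.

**Keywords:** bus timetabling; synchronization; extended formulations; cycle rank; approximation scheme.

## 1 Introduction

A bus operator plans in stages. It designs the lines, fixes a timetable, and then assigns vehicles and drivers. The timetable decides which transfers are possible, and both later stages depend on it. Planners therefore need good timetables together with bounds that certify their quality.

Ceder et al. (2001) propose to maximize simultaneous arrivals under headway bounds, and Eranki (2004) replaces simultaneity by a waiting window. Ibarra-Rojas and Rios-Solis (2012) formulate SBT and prove that it is NP-hard when the network is part of the input. Our starting point is Ibarra-Rojas et al. (2012), later published as Fouilhoux et al. (2016). They add polynomially many knapsack, half-cross and lifted inequalities and obtain gaps below 1% on large instances. Some instances nevertheless remain unsolved after an hour. This raises two questions. When can polynomially many inequalities close the gap? When can they guarantee a small gap?

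Structural results are available for periodic timetabling. Lindner and Reisch (2022) study its complexity in terms of the treewidth and the cyclomatic number of the event network. Fixing that network fixes the number of events. In SBT a fixed network carries arbitrarily many trips, and the pairs of trips that meet are themselves decisions. We know of no earlier classification or approximation scheme for this setting.

We answer both questions for fixed networks. Let c be the cycle rank of the graph that joins lines to their transfer nodes. Measured in minimum headways, let n bound the planning period and τ the travel times, and put

$$\mu=\min\{\tau,\;n^{c/(c+1)}\}.$$

- If the admissible waits are a bounded number of minimum headways, the convex hull has a formulation of size $n^{O(\mu)}$ (Theorem 1). This is polynomial for trees, and also for bounded τ.
- For arbitrary waits and travel times, any fixed relative gap is attained by a relaxation of polynomial size (Theorem 2). This extends to growing networks of bounded degree that exclude a fixed minor.
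- For every network with c ≥ 1 and flexible headways, some travel times force size $2^{\Omega(\mu)}$, and optimization with 0/1 weights is NP-hard (Theorem 3). Two lines that meet twice are enough.
- On one particular network, even the unweighted problem has no algorithm polynomial in n unless EXP = NEXP (Theorem 4).

The exponent has a simple origin. Following synchronizations around a cycle of lines leads back to the first line at a shifted time. Thus c cycles, together with time itself, behave like c + 1 dimensions. Exponents of the form 1 − 1/d are familiar for d-dimensional geometric problems (Marx and Sidiropoulos, 2014; de Berg et al., 2020). Here the dimensions must be built from a constant number of lines, and the headway constraints can never be discarded.

Section 1.1 states the model. Sections 2 and 3 construct the exact and the approximate formulations. Section 4 proves the lower bounds, Section 5 treats the unweighted objective, and Section 6 concludes.

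### 1.1 Synchronization Bus Timetabling Problem

A *network* consists of lines I, nodes B and *links* E. A link $e=(i,j,b)$, with $i\ne j$, asks for synchronizations from line i to line j at node b. The bipartite graph $\mathcal G$ joins i to b whenever i belongs to a link at b.

We assume that the links at each node connect all the lines meeting there, since otherwise the node can be split. We also assume that $\mathcal G$ is connected, since its components are independent. The *cycle rank* is $c=|E(\mathcal G)|-|V(\mathcal G)|+1$. Any number of lines meeting at one hub gives c = 0, and two lines meeting at k nodes give c = k − 1.

An instance has the following rational data.

- $T$: the planning period.
- $f^i$: the number of trips of line i.
- $h^i=T/f^i-\delta^i>0$ and $H^i=T/f^i+\delta^i$: the headway bounds, with $\delta^i\ge0$.
- $t^i_b\ge0$: the travel time of line i to node b.
- $[w_b,W_b]$: the waiting window at b, with $0\le w_b\le W_b$.

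For $e=(i,j,b)$, put $\ell_e=w_b+t^i_b-t^j_b$ and $u_e=W_b+t^i_b-t^j_b$. The departure times $X^i_p$ and the binary variables $Y^e_{pq}$ must satisfy

$$0\le X^i_1\le H^i,\qquad T-H^i\le X^i_{f^i}\le T,\qquad h^i\le X^i_{p+1}-X^i_p\le H^i,\tag{1}$$

$$Y^e_{pq}=1\ \Longrightarrow\ \ell_e\le X^j_q-X^i_p\le u_e.\tag{2}$$

A *timetable* is a solution X of (1), and Y(X) is the largest Y allowed by (2). SBT maximizes the sum of the Y variables. In the weighted version each variable has a nonnegative weight, such as a passenger count.

Let P be the convex hull of the feasible pairs (X,Y), and let $P_Y$ be its projection onto Y. A *formulation* of a polytope is a linear system, possibly with extra variables, whose solution set maps linearly onto it. Its *size* is its number of inequalities.

With $h=\min_i h^i$, let $n\ge2$, $\tau\ge1$ and $\kappa\ge1$ be integers such that

$$T\le nh,\qquad t^i_b\le\tau h,\qquad W_b\le\kappa h.$$

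Then $f^i\le n$. If headways deviate from their mean by at most 25%, we may take $n=\lceil\frac43\max_i f^i\rceil$. Hidden constants depend on whatever a statement declares fixed. Running times omit a factor polynomial in the encoding length.

## 2 Exact Formulations Based on Headways

In Sections 2 and 3 we scale time so that h = 1. Each interval $[s,s+1)$ then contains at most one departure of each line. We use these intervals, rather than the trips, as the variables of a dynamic program.

### 2.1 Slot States

We first reduce the departure times to a short list.

**Lemma 1.** *For a fixed network, one can compute in time $n^{O(1)}$ a set $D\subseteq[0,T]$ of size $n^{O(1)}$ with the following property. If $\mathcal X$ is the set of timetables with entries in D, then*

$$P=\big\{(X,Y):\ 0\le Y\le Z\text{ for some }(X,Z)\in\operatorname{conv}\{(X',Y(X')):X'\in\mathcal X\}\big\}.\tag{3}$$

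*Proof.* For fixed binary Y, the feasible X form a polytope defined by bounds and difference constraints. At a vertex, every coordinate is joined to a tight bound by a chain of tight differences. It is therefore a signed sum of at most $|I|n$ terms from the list $0,T,T-H^i,h^i,H^i,\ell_e,u_e$. The list has constant length, so there are $n^{O(1)}$ such sums. Let D consist of those in $[0,T]$. The right side of (3) is convex and contains all vertices of P, so it contains P.

Conversely, setting one Y coordinate to zero maps P into itself. By convexity, the Y coordinates of a point of P may be decreased to any nonnegative values. ∎

A *slot* is a pair (i,s) with $i\in I$ and $s\in\{0,\dots,n\}$. Its *state* $\sigma^i_s$ is $(p,X^i_p)$, where p is the last trip of i departing before time s + 1. The state is (0,0) if there is no such trip, and we put $\sigma^i_{-1}=(0,0)$.

Timetables in $\mathcal X$ correspond bijectively to the state sequences that obey two rules.

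- Either $\sigma^i_s=\sigma^i_{s-1}$, or the state changes from $(p,x)$ to $(p+1,x')$ with $x'\in D\cap[s,s+1)$ and $h^i\le x'-x\le H^i$. For p = 0 the last condition is replaced by $x'\le H^i$.
- The state $\sigma^i_n$ has the form $(f^i,x)$ with $x\ge T-H^i$.

For $A\subseteq\{0,\dots,n\}$, let $Y^A(X)$ agree with $Y^e_{pq}(X)$ when $\lfloor X^i_p\rfloor\in A$ and be zero otherwise. Define

$$P^A=\operatorname{conv}\{(X,Y^A(X)):X\in\mathcal X\}.$$

The graph $G^A$ has the slots as vertices and joins consecutive slots of each line. In addition, for each $s\in A$, each link $e=(i,j,b)$ and each $g\in\{\lfloor\ell_e\rfloor,\lfloor u_e\rfloor\}$, it has a clique on

$$(i,s),\quad(j,s+g),\quad(j,s+g+1),\tag{4}$$

where slots outside the range are omitted.

A *path decomposition* of a graph is a sequence of vertex sets, called bags, in which every vertex occupies a nonempty consecutive run of bags and every edge lies in a bag. Every clique then lies in a bag. We often *pull back* a decomposition: if a map between graphs is at most k-to-one and sends edges to edges or single vertices, the preimages of the bags form a decomposition with bags at most k times larger.

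The next lemma uses the standard conversion of a dynamic program into a flow (Martin et al., 1990; see also Kolman and Koutecký, 2015).

**Lemma 2.** *Fix a network. Given a path decomposition of $G^A$ with bags of size at most β, the polytope $P^A$ has a formulation of size $n^{O(\beta)}$. A linear function can be maximized over its generating points in time $n^{O(\beta)}$.*

*Proof.* The number of trips of j departing before a time z, or no later than z, is determined by $\sigma^j_{\lfloor z\rfloor}$. Indeed, if this state is (q,x), the number is q or q − 1, and comparing x with z decides which. If $\lfloor z\rfloor$ is out of range, the number is 0 or $f^j$.

Writing brackets for indicators, the entry (e,p,q) of $Y^A(X)$ equals

$$\sum_{s\in A}\big[\lfloor X^i_p\rfloor=s,\ X^j_q\le X^i_p+u_e\big]-\sum_{s\in A}\big[\lfloor X^i_p\rfloor=s,\ X^j_q<X^i_p+\ell_e\big].$$

Each term depends only on the states of one clique (4). Likewise, $X^i_p$ is a sum of terms that each depend on one state. Assign every term to one bag containing its slots.

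After deleting redundant bags, at most $|I|(n+1)$ remain. Build a layered digraph with one layer per bag. Its vertices are the assignments of states to the bag that obey the rules contained in that bag. Join assignments in consecutive layers when they agree on common slots.

Paths through all layers correspond to timetables in $\mathcal X$, and $(X,Y^A(X))$ is a linear function of the path. The digraph has $n^{O(\beta)}$ arcs. Its unit flows give the formulation, and a longest path solves the maximization. ∎

### 2.2 Cycles as Time Shifts

Consider two lines that meet at two nodes. We can shift the clock of the second line so that the first node relates nearly equal times. The second node then relates times that differ by some number g. If the time axis is cut into rows of length g, the slots form a two-dimensional grid wound on a cylinder.

Each further cycle contributes one more shift. The shifts may satisfy arbitrary arithmetic relations, so we use the standard region-growing argument in place of coordinate cuts. For integers $g_1,\dots,g_d$, let

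$$S_r=\Big\{\sum_k a_kg_k:\ a_k\in\mathbb Z,\ |a_k|\le r\Big\}.$$

**Lemma 3.** *Fix $d\ge2$ and $R\ge1$. Let V be a set of ν integers, and join two of them when their difference lies in $S_R$. A path decomposition of this graph with bags of size $O(\nu^{1-1/d})$ can be found in polynomial time.*

*Proof.* For bounded ν use one bag. Otherwise let r be the largest multiple of R with $(4r+1)^d\le\nu/2$, so that $r=\Theta(\nu^{1/d})$.

The set $S_{2r}$ is covered by $2^d$ translates of $S_r$. Hence some $t\in\{r,r+R,\dots,2r-R\}$ satisfies

$$|S_{t+R}|\le(1+\eta)|S_t|,\qquad \eta=2^{dR/r}-1=O(1/r).$$

For nonempty $U\subseteq V$ we have $\sum_z|U\cap(z+S_t)|=|U||S_t|$, and similarly for t + R. So there is an integer z with

$$0<|U\cap(z+S_{t+R})|\le(1+\eta)\,|U\cap(z+S_t)|.$$

Only the polynomially many $z\in U-S_{t+R}$ need to be tried. Call $U\cap(z+S_t)$ a piece, put the rest of $U\cap(z+S_{t+R})$ into a separator, and remove both from U. Start with U = V and repeat until U is empty.

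No edge joins two pieces, because $S_t+S_R=S_{t+R}$. Each piece has at most ν/2 elements, and the separator has at most $\eta\nu=O(\nu^{1-1/d})$. Decompose the pieces recursively, concatenate the results, and add the separator to every bag. The separator sizes along the recursion form a geometric series. ∎

**Theorem 1.** *Fix a network of cycle rank c, and fix κ. Then P has a formulation of size $n^{O(\mu)}$, where $\mu=\min\{\tau,n^{c/(c+1)}\}$, and weighted SBT is solvable in time $n^{O(\mu)}$.*

*Proof.* Take $A=\{0,\dots,n\}$. By Lemmas 1 and 2, it suffices to find bags of size O(μ).

The time indices of adjacent slots differ by at most τ + κ + 1. A sliding interval therefore gives bags of size O(τ).

For the other bound, choose a spanning tree of $\mathcal G$ and integers $\pi_i,\pi_b$ such that

$$g_{ib}=\lfloor t^i_b\rfloor-\pi_i+\pi_b$$

vanishes on its edges. Only c edges remain. Map slot (i,s) to the integer $s+\pi_i$. This map is at most |I|-to-one, and its image has O(n) elements. For g as in (4),

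$$g+\pi_j-\pi_i=g_{ib}-g_{jb}+r\qquad\text{with }-1\le r\le\kappa.$$

If c = 0, the images of adjacent slots differ by at most κ + 1, which gives bags of constant size. If c ≥ 1, apply Lemma 3 with R = κ + 1 and d = c + 1. The generators are 1 and the c remaining values $g_{ib}$. Pulling back gives bags of size $O(n^{c/(c+1)})$. ∎

## 3 Approximate Formulations for SBT

We now ignore a small fraction of the synchronizations in order to obtain bags of constant size. This follows the shifting idea of Baker (1994), in the fractional form studied by Dvořák (2016). The obstacle is that edges between consecutive slots carry hard constraints, so all of them must be kept.

### 3.1 Folding the Time Axis

Suppose there is a single shift g. Cut the time axis into blocks of length Kg, and ignore synchronizations between different blocks. Each block folds into K rows of length g and can be swept column by column.

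With several shifts, we choose a row length that nearly divides all of them. Folding then removes one shift and leaves a smaller problem of the same type.

Given integers $g_1,\dots,g_d$, an integer $R\ge1$ and a set $A\subseteq\mathbb Z$, let Γ be the graph on $\mathbb Z$ with two kinds of edges zz′.

- *Short* edges have $|z'-z|\le R$.
- *Long* edges have $z\in A$ and $|z'-z-g_k|\le R$ for some k.

**Lemma 4.** *Fix integers $d\ge0$, $R\ge1$ and $K\ge6$. For any $g_1,\dots,g_d$, put $M=\max\{1,|g_1|,\dots,|g_d|\}$. There is a periodic set A, with period at most KM and density at least 1 − 6d/K, such that every finite interval of Γ has a path decomposition whose bag size is bounded in terms of d, R and K only. The construction takes time polynomial in M and the length of the interval.*

*Proof.* We use induction on d. If d = 0 or $M\le K^{d+1}(K^d+R+1)$, take $A=\mathbb Z$. All edges then have bounded length.

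Otherwise assume $|g_d|=M$. Dirichlet's simultaneous approximation theorem gives integers $1\le q\le K^d$ and $a_k$ with $|qg_k/M-a_k|\le1/K$. Thus $|a_k|\le q$ and $a_d=qg_d/M$. Put

$$\lambda=\lfloor M/q\rfloor,\qquad \rho_k=g_k-a_k\lambda,\qquad \zeta=R+\max_k|\rho_k|.$$

Then $|\rho_d|\le q$ and $|\rho_k|\le(\lambda+1)/K+q$. Since $\lambda\ge K(K^d+R+1)$, it follows that $\zeta\le2\lambda/K$.

Apply the induction hypothesis to $\rho_1,\dots,\rho_{d-1}$, with $R+K^d$ in place of R. This gives a set A′ and a graph Γ′. By averaging, we can translate A′ so that it contains at least a fraction 1 − 6(d−1)/K of $\{0,\dots,\lambda-1\}$.

Let $L=Kq\lambda\le KM$. Write each integer as

$$z=Lx+\lambda a+r,\qquad 0\le a<Kq,\quad 0\le r<\lambda,$$

and call x, a and r its block, row and column. Put z in A when

$$q\le a<(K-1)q,\qquad \zeta\le r<\lambda-\zeta,\qquad r\in A'.$$

The first two conditions exclude fractions at most 2/K and 4/K. So A has period L and the required density.

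Consider a long edge from $z\in A$ to $z+g_k+\theta$, where $|\theta|\le R$. Its second end lies in block x, row $a+a_k$ and column $r+\rho_k+\theta$. The two columns are equal or adjacent in Γ′. For k < d this holds because $r\in A'$, and for k = d because $|\rho_d+\theta|\le R+K^d$. A short edge inside one row also has adjacent columns. Every other short edge has both ends within distance R of one multiple of λ.

For each block x, pull back a decomposition of Γ′ on $\{0,\dots,\lambda-1\}$ by the column map. Add to every bag the set $Z_x$ of integers within distance R of a multiple of λ in $[Lx,L(x+1)]$. Concatenate these sequences in the order of the blocks.

Every edge is now covered. An integer of block x that belongs to some $Z_{x'}$ also belongs to $Z_x$, and $|x'-x|\le1$. Hence its bags are consecutive. The bag size has been multiplied by Kq and increased by at most (Kq+1)(2R+1), so it remains bounded. ∎

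### 3.2 Averaged Relaxation

Each translate of A gives a small formulation that counts most synchronizations. Averaging over the translates gives one relaxation that works for all weights.

**Theorem 2.** *Fix a network and a rational 0 < ε < 1. For arbitrary travel times and waiting windows, there is a polytope Q with a formulation of size $n^{O(1)}$ such that*

$$P\subseteq Q,\qquad (X,Y)\in Q\ \Longrightarrow\ (X,(1-\varepsilon)Y)\in P.$$

*For nonnegative weights, a timetable of value at least 1 − ε times the maximum over Q can be found in time $n^{O(1)}$.*

*Proof.* Apply Lemma 4, with R = 1 and $K=\lceil12|E|/\varepsilon\rceil$, to those numbers $\lfloor\ell_e\rfloor,\lfloor u_e\rfloor$ whose absolute value is at most n + 1. The others create no edges in (4). We obtain a set A with period L = O(n) and density at least 1 − ε.

For $r=1,\dots,L$, put $A_r=(A+r)\cap\{0,\dots,n\}$. Pulling back along $(i,s)\mapsto s$ gives each $G^{A_r}$ bags of constant size. By Lemma 2, each $P^{A_r}$ has a formulation of polynomial size. Let Q consist of the pairs (X,Y) for which there are points $(X^{(r)},Z^{(r)})\in P^{A_r}$ with

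$$X=\frac1L\sum_rX^{(r)},\qquad 0\le(1-\varepsilon)Y\le\frac1L\sum_rZ^{(r)}.\tag{5}$$

Since $P^{A_r}\subseteq P$, the stated implication follows from (3).

Each s belongs to at least (1 − ε)L of the sets $A_r$. For $X\in\mathcal X$ and $0\le Y\le Y(X)$, the choice $X^{(r)}=X$ and $Z^{(r)}=Y^{A_r}(X)$ therefore satisfies (5). Hence $P\subseteq Q$.

Finally, maximize over every $P^{A_r}$ and return the best timetable. By (5), it has the claimed value. ∎

Large networks are handled by a theorem of Klein et al. (1993). For each excluded minor and each ε > 0, there is an r with the following property. In any graph without that minor and with nonnegative edge weights, one can delete in polynomial time at most a fraction ε/2 of the weight so that each remaining component lies in a ball of radius r of the original graph.

**Corollary 1.** *Fix a rational 0 < ε < 1, a bound on the degrees of $\mathcal G$, and a minor excluded from $\mathcal G$. Then SBT has a relaxation of size $|I|\,n^{O(1)}$. For any nonnegative weights, a timetable attaining at least $(1-\varepsilon)^2$ times its optimum can be found in time polynomial in |I| and n.*

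*Proof.* Each ball of radius r has bounded size. Impose the relaxation of Theorem 2 on the lines and links contained in each ball. The proof of that theorem did not use connectivity.

Take an optimal point of this system. Charge the value of each link (i,j,b) to both edges ib and jb, and apply the partition theorem. The links that lose an edge carry at most a fraction ε of the value. Each other link lies within one component.

For each component, apply Theorem 2 to a ball containing it, keeping only the weights of its surviving links. This recovers a fraction 1 − ε of their value. The components share no lines, so their timetables can be combined. ∎

## 4 Lower Bounds for Networks with Cycles

Fix a network with c ≥ 1, rational headway bounds $0<h^i<H^i$, and rational waiting windows. We will choose only T and the travel times, with $f^i=2T/(h^i+H^i)$.

In this section the unit of time is a common multiple of all the numbers $h^i$, $H^i$ and $(h^i+H^i)/2$, so their reciprocals are integers. We take the unit so large that $\omega=\max_b(W_b-w_b)$ satisfies

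$$\omega<\min_i h^i/H^i,\qquad \eta:=2|I|\omega<1/20.\tag{6}$$

### 4.1 Rulers

A run of $1/H^i$ headways lasts at most one unit, and a run of $1/h^i$ headways lasts at least one unit. Suppose synchronizations tie the two ends of a stretch of the first kind to the ends of a stretch of the second kind. Then neither stretch can deform much, although the pair can still slide in time. We call such a pair a *ruler*. We place one ruler at each cell of the grid $\{0,\dots,m-1\}^{c+1}$, where m ≥ 2.

Define the integers

$$U=9^{2^{c+1}},\qquad J=U\max_i\Big(\frac1{h^i}+\frac1{H^i}\Big),\qquad \Lambda=J+2U,\qquad L=\Lambda+2U,$$

and put $g_k=(4m)^k\Lambda$ for $k=1,\dots,c$.

**Travel times.** At each node, select links forming a spanning tree on the lines that meet there. Altogether these |I| − 1 + c links form a connected multigraph on I. Split them into a spanning tree, whose members we call *tree links*, and c further links $e_1,\dots,e_c$.

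Choose nonnegative travel times with $\ell_e=0$ on tree links and $\ell_{e_k}=g_k$. This is possible because the selected links at each node form a tree. The travel times can be taken to be $O(m^c)$.

**Marks.** For a cell $v=(v_0,\dots,v_c)$, put

$$o(v)=(m+v_0-v_1)\Lambda+2(v_0+v_1)g_1+\sum_{k\ge2}v_kg_k.$$

For $\theta\in\{0,1\}$, the *stretch* (v,θ) consists of the *marks* $(v,\theta,r)$ with $r=0,\dots,L$. Such a mark has *nominal time* $o(v)+\theta g_1+r$.

In base 4m, the start of a stretch divided by Λ has the digits

$$m+v_0-v_1,\quad 2(v_0+v_1)+\theta,\quad v_2,\ \dots,\ v_c,$$

beginning with the least significant. These digits determine (v,θ). The first digit lies in $[1,2m-1]$, and its parity is determined by the second. So distinct starts differ by at least 2Λ.

Consecutive stretches are thus separated by a gap of at least 2Λ − L = J. The gap between time 0 and the first stretch is also at least J. All nominal times are at most $T_0-U$, where $T_0=(4m)^{c+1}\Lambda$.

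**Trip numbers.** On every line i we assign a trip number to each mark, in order of nominal time, starting from trip 1 at time 0. The number increases by

- $1/H^i$ between consecutive marks of a stretch with θ = 0;
- $1/h^i$ between consecutive marks of a stretch with θ = 1;
- $(g+U)/H^i$ across a gap of nominal length g.

Finally, let $T=CT_0$ for a large integer constant C.

**Lemma 5.** *If C is large enough, independently of m, then for all choices $y_v\in[0,U]$ there is a timetable in which, on every line, each mark of v departs at its nominal time plus $y_v$.*

*Proof.* Put the first trip at 0 and the last at T. Space the remaining trips evenly between the prescribed ones. Within stretches, the headways equal $H^i$ or $h^i$.

A gap of nominal length $g\ge J$ has actual length in $[g-U,g+U]$. Its headways are at most $H^i$. They are at least $h^i$ because $1/h^i-1/H^i\ge1$ and the choice of J give $(g-U)/h^i\ge(g+U)/H^i$.

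The last mark departs by time $T_0$, so its trip number is at most $1+T_0/h^i$. As C grows, the common headway after that mark tends to $(h^i+H^i)/2$, uniformly in m and y. It therefore lies in $[h^i,H^i]$ for large C. ∎

### 4.2 Grid Constraints as a Face

The position of a ruler will encode a symbol. To restrict the relative position of two neighbouring rulers, we require one mark of the second to synchronize with one of several chosen marks of the first.

Write $Y^e(\xi,\xi')$ for the variable of link e between the trips assigned to the marks ξ and ξ′. Let v′ arise from v by increasing coordinate k by one. For an integer s with $|s|\le U$, define

$$Z_{vv'}(s)=\begin{cases}Y^{e_1}\big((v,1,\Lambda+U+s),\,(v',0,U)\big)&k=0,\\ Y^{e_1}\big((v,1,U+s),\,(v',0,\Lambda+U)\big)&k=1,\\ Y^{e_k}\big((v,0,U+s),\,(v',0,U)\big)&k\ge2.\end{cases}$$

In each case, the second nominal time minus the first is $\ell_e-s$, where e is the link used.

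A *grid problem* specifies a relation $R_{vv'}\subseteq\{0,\dots,8\}^2$ on every grid edge. A solution assigns a symbol $a_v\in\{0,\dots,8\}$ to every cell so that all relations hold. Its incidence vector has the entries $[a_v=a]$. Put

$$\chi(v)=\sum_{k=0}^c2^k(v_k\bmod2),\qquad s_{vv'}(a,a')=a'\,9^{\chi(v')}-a\,9^{\chi(v)}.$$

If $\sum_jd_j9^j=0$ with integers $|d_j|\le8$, then every $d_j$ is zero, as one sees from the lowest nonzero term. In particular, $s_{vv'}$ is injective. Its values lie in $[-U,U]$.

Consider the equations

$$Y^e(\xi,\xi)=1\qquad\text{for every tree link }e\text{ and mark }\xi,\tag{7}$$

$$Y^{e_1}\big((v,0,r),(v,1,r)\big)=1\qquad\text{for every cell }v\text{ and }r\in\{0,L\},\tag{8}$$

$$\sum_{(a,a')\in R_{vv'}}Z_{vv'}\big(s_{vv'}(a,a')\big)=1\qquad\text{for every grid edge }vv'.\tag{9}$$

**Lemma 6.** *Equations (7)–(9) define the face of $P_Y$ on which one valid inequality with 0/1 coefficients is tight. This face maps linearly onto the convex hull of the incidence vectors of the solutions of the grid problem.*

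*Proof.* The variables in one sum (9) share their second trip. Their first trips belong to distinct marks of one stretch, so they are at least $h^i/H^i>\omega$ apart. Hence at most one of these variables equals 1. This is the argument behind the knapsack inequalities of Ibarra-Rojas et al. (2012).

Every left side in (7)–(9) is thus at most 1, and no variable occurs twice. Adding these inequalities gives the required one. It remains to identify the binary points of the face.

*Solutions give points of the face.* Given a solution, apply Lemma 5 with $y_v=a_v9^{\chi(v)}$. The vector Y(X) satisfies (7) and (8). It satisfies (9) through the term indexed by $(a_v,a_{v'})$.

*Points of the face give solutions.* Let (X,Y) be feasible and satisfy (7)–(9). Fix one line, and let Δ(ξ) be the departure time of mark ξ on that line minus its nominal time. By (7), the departure times of one mark on any two lines differ by at most (|I| − 1)ω.

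The function Δ is nonincreasing along stretch (v,0) and nondecreasing along stretch (v,1). By (8), its values at corresponding ends differ by at most η. Hence all its values on this ruler lie within 2η of $y_v:=\Delta(v,0,0)$.

If $Z_{vv'}(s)=1$, the values of Δ at its two marks differ by s, up to an error of η. Therefore

$$Z_{vv'}(s)=1\ \Longrightarrow\ |y_{v'}-y_v-s|\le5\eta.\tag{10}$$

By (9), each grid edge selects a pair in its relation, and so proposes a symbol for each of its ends. Add (10), with signs, around a unit square of the grid. The signed sum of the four selected integers s has absolute value at most 20η < 1, so it is zero.

This sum equals $\sum_v\pm(a_v-\tilde a_v)9^{\chi(v)}$, where $a_v$ and $\tilde a_v$ are the two proposals at corner v. The four corners have distinct values of χ, so $a_v=\tilde a_v$ at each of them.

Any two perpendicular edges at a cell lie in a common square. Two opposite edges are both perpendicular to a third, because c ≥ 1. Hence all proposals at a cell agree, and they form a solution. Its entry $[a_v=a]$ is the sum of those terms of (9), on one fixed edge at v, that propose a. This is the required linear map. ∎

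### 4.3 Size of Exact Formulations

It remains to place an arbitrary sparse graph in the grid. The wiring is similar to that of de Berg et al. (2020). We use three known results.

- Every permutation of the cells of a c-dimensional grid of side $m_0$ can be carried out in $(2c-1)m_0$ rounds of disjoint swaps of neighbours. This follows from the path and product bounds of Alon et al. (1994).
- For every large N there is a graph on N vertices, of degree bounded by a constant, whose stable set polytope requires linear and semidefinite formulations of size $2^{\Omega(N)}$ (Pelleriti and Pokutta, 2026, Main Theorem 4). The size of a semidefinite formulation is its matrix order.
- Under the Exponential Time Hypothesis (ETH), 3-colouring graphs with N vertices and edges in total cannot be done in time $2^{o(N)}$ (Impagliazzo et al., 2001).

**Theorem 3.** *Fix a network with c ≥ 1, rational bounds $0<h^i<H^i$, and rational waiting windows. There is γ > 0 such that, whenever $\mu=\min\{\tau,n^{c/(c+1)}\}$ is large enough, some instance with $T\le nh$ and $t^i_b\le\tau h$ has the following properties.*

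*(a) For every graph with at most γμ vertices and edges in total, the stable set polytope is a linear image of a face of $P_Y$.*

*(b) Every linear or semidefinite formulation of $P_Y$, and hence of P, has size $2^{\Omega(\mu)}$.*

*Moreover, when T and the travel times are part of the input, SBT with 0/1 weights on this network is strongly NP-hard. Under ETH it cannot be solved in time $2^{o(n^{c/(c+1)})}$.*

*Proof.* Let $m_0=\lfloor(\gamma_0\mu)^{1/c}\rfloor$ and $m=2cm_0$. The instance of Section 4.1 has $T=O(m^{c+1})$ and travel times $O(m^c)$. It meets the stated bounds if the constant $\gamma_0$ is small enough.

Let F be a graph with $|V(F)|+2|E(F)|\le m_0^c$. Take a set of at most three colours and a symmetric relation on it. We build a grid problem whose solutions project onto the colourings of F in which every edge satisfies the relation.

Fix a Hamiltonian path of $\{0,\dots,m_0-1\}^c$. Give each vertex x of F its own run of deg(x) + 1 consecutive cells, and reserve one cell of the run for each incident edge. Choose a permutation that brings the two cells of every edge of F to consecutive positions on the path. Carry it out in $(2c-1)m_0$ rounds of swaps.

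Represent the rounds by consecutive layers of the (c+1)-dimensional grid. The symbol of a cell is a pair: its colour before the round and its colour after the round. Nine symbols suffice. Impose the following conditions.

- Before the first round, the colours within each run agree.
- Swapped cells exchange colours, and the other cells keep theirs.
- The colour of a cell after a round is its colour before the next round.
- After the last round, the two colours belonging to each edge of F satisfy the relation.

Each condition involves one cell or two adjacent cells. A condition on one cell can be included in the relation of an incident edge. Unused cells are unconstrained. Reading one initial colour from each run gives exactly the required colourings.

Take the colours 0 and 1 and forbid the pair (1,1). Lemma 6 then gives (a). Passing to a face or a linear image does not increase the size of a formulation, so (b) follows from the theorem of Pelleriti and Pokutta.

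Now take three colours and require the ends of each edge to differ. The face in Lemma 6 is nonempty exactly when F is 3-colourable, and one maximization with 0/1 weights decides whether it is nonempty. A graph of size N gives an instance with $n=O(N^{(c+1)/c})$ and polynomially bounded data. The last two claims follow. ∎

Only part (b) uses the preprint of Pelleriti and Pokutta. The earlier theorem of Göös et al. (2018) gives $2^{\Omega(\mu/\log\mu)}$ for linear formulations, which already determines the exponent c/(c+1).

**Corollary 2.** *Fix a network and κ. If c ≥ 1 and μ is large, the logarithm of the worst-case size of a smallest formulation of P lies between Ω(μ) and O(μ log n). In particular, formulations of size polynomial in n exist for all travel times if and only if $\mathcal G$ is a tree.*

## 5 The Unweighted Objective

The reduction in Section 4 stores a graph in the weights. Without weights, an instance on a fixed network is described by a constant number of numbers, so a different argument is needed.

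We use Theorem 2.2 of Gottesman and Irani (2013). It provides a fixed tile set, with horizontal and vertical compatibility rules and a tile $t_1$, for which the following problem is NEXP-complete: given N in binary, decide whether the N × N square can be tiled with $t_1$ in all four corners.

**Theorem 4.** *There is a fixed network on which deciding whether the unweighted SBT optimum reaches a given integer, with all data in binary, is NEXP-complete. On this network no algorithm runs in time polynomial in n and the encoding length unless EXP = NEXP.*

*Proof.* For membership, guess Y and check the resulting linear system. For hardness, let N ≥ 3 and $f=N^2$.

*From tilings to words.* Read the square row by row as a word of length f. Each letter is a tile with a tag left, middle or right. Impose these rules on every pair of letters at distance d.

- d = N: the tags agree and the tiles are vertically compatible.
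- d = 1: the first tag is right exactly when the second is left. If the first tag is not right, the tiles are horizontally compatible.
- d = f − 1: the letters are $(t_1,\text{left})$ and $(t_1,\text{right})$.
- d = f − N + 1: the second tag is not left.
- d = f − N: a first letter tagged right has tile $t_1$, and so does a second letter tagged left.

These rules make the tags constant in each column, with left exactly in column 1 and right exactly in column N. So a valid word exists exactly when a tiling exists.

*From words to stable sets.* Form a multigraph with vertices (a,p), for letters a and positions p. A *conflict* (a,a′,d) joins (a,p) to (a′,p+d) for all $1\le p\le f-d$. Use one conflict for each pair forbidden above, and the conflicts (a,a′,0) for a ≠ a′. The stability number is at most f, with equality exactly when a tiling exists.

Replace each conflict (a,a,d) by the three conflicts (a,z,0), (z,z′,0) and (z′,a,d), where z and z′ are new letters. For each p this either subdivides an edge twice or attaches a pendant path on two vertices. The stability number therefore increases by exactly f. Let Σ be the final alphabet, $\mathcal E$ the final edge multiset, and α the final stability number.

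*From stable sets to timetables.* Let T = f, and give every line f trips. There is a clock line o with $h^o=H^o=1$, and one line for each letter, with headways in [3/4, 5/4].

Write $(i,j;\ell)$ for a link that counts the pairs with $X^j_q-X^i_p=\ell$. It has its own node b, with $w_b=W_b=0$, $t^i_b=\ell$ and $t^j_b=0$.

The *light* links are $(o,a;\frac14)$ for every letter, together with $(a,a';d+\frac14)$ and $(o,a';d)$ for every conflict. Let C be their number. For every letter, add C further copies of each of $(o,a;0)$ and $(o,a;\frac14)$. The network does not depend on N.

Call a trip of line a *regular* if it departs at $X^o_p+x^a_p/4$ for some p and some bit $x^a_p$. Each p has at most one such trip on each line. The added copies contribute C per regular trip.

Given any timetable, keep the bits of its regular trips and set the missing bits to zero. Then put $X^o_p=p-1$ and $X^a_p=p-1+x^a_p/4$. This satisfies (1) for every choice of bits, and it preserves all synchronizations that involve no irregular trip. Each irregular trip took part in at most one synchronization per light link, and replacing it gains C. Hence some optimal timetable has this form.

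For such a timetable, an edge whose ends carry the bits x and x′ contributes $(1-x)x'+(1-x')=1-xx'$. The objective is therefore

$$Cf|\Sigma|+|\mathcal E|+\sum_{a,p}x^a_p-\sum_{\text{edges}}xx'.$$

Clearing one end of an edge whose bits are both 1 never decreases this value. The optimum is thus $Cf|\Sigma|+|\mathcal E|+\alpha$, and it decides the tiling problem.

All data, including $|\mathcal E|$, are computable in time polynomial in log N. Since $n=O(N^2)$, an algorithm polynomial in n would solve the tiling problem in exponential time. ∎

## 6 Conclusions

On a fixed network with bounded waits, the cycle rank determines the worst-case size of exact formulations for SBT, up to a logarithmic factor in the exponent. Trees have compact formulations, and a single cycle rules them out. Any fixed positive gap, however, can be reached in polynomial size. Long planning periods alone cause no superpolynomial growth, since the lower bound needs travel times that span many headways.

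These are worst-case statements. The polynomial exponents are large, and we make no claim about practical running times.

Three questions remain. The first is whether the factor log n in Corollary 2 is necessary. The second is the correct exponent when waiting windows span an unbounded number of headways. The third is whether the unweighted problem is already hard on small networks, such as two lines that meet twice.
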